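# A Hannan–Quinn Threshold for Regularization Parameter Selection in High-Dimensional Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

We determine how large the coefficient $\kappa_n$ of the generalized information criterion must be for a nonconcave penalized likelihood to select a wrong model only finitely often as data accumulate. We consider a generalized linear model with a fixed sparse parameter, light-tailed data, and information eigenvalues bounded away from zero and infinity. The model size is capped, $\kappa_n=o(\sqrt n)$, and the concavity of the penalty is below the lower eigenvalue bound. When the number $d_n$ of predictors satisfies $\log\log n\ll\log d_n\le n^{1/3-\varepsilon}$, the critical coefficient for the smoothly clipped absolute deviation penalty is, to first order,

$$2\log\log n+2\log\log d_n .$$

Above this threshold, the selected estimator almost surely equals the oracle estimator for all large $n$. Below it, the selector almost surely overfits infinitely often. For noncritical multiples of the threshold, we also identify the numbers of false positives that recur. For the minimax concave penalty, the threshold is multiplied by an explicit constant, provided that the variances of the efficient scores converge.

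KEY WORDS: Bayesian information criterion; Generalized information criterion; Law of the iterated logarithm; Nonconcave penalized likelihood; Strong consistency.

## 1. INTRODUCTION

Penalized likelihood with the smoothly clipped absolute deviation penalty (SCAD; Fan and Li 2001) or the minimax concave penalty (MCP; Zhang 2010) produces a path of fitted models, from which one must be chosen. Extending Wang, Li, and Tsai (2007), Zhang, Li, and Tsai (2010) made this choice with Nishii's (1984) generalized information criterion (GIC), which adds $\kappa_n$ to the deviance for each selected variable. Their Theorem 1 concerns a generalized linear model with a fixed number of predictors. It states that a bounded $\kappa_n$ overfits with positive probability, and that $\kappa_n\to\infty$ with $\kappa_n=o(\sqrt n)$ finds the true model with probability tending to one.

Later work allowed the number $d_n$ of predictors to grow, at the price of a larger coefficient. Wang, Li, and Leng (2009) treated linear models with $d_n<n$. For exponentially large $d_n$, Fan and Tang (2013) required $\kappa_n$ to dominate a power of $\log d_n$, and recommended $(\log\log n)\log d_n$. Wang, Kim, and Li (2013) used a diverging multiple of $\log d_n$. Related criteria for subset selection were studied by Chen and Chen (2008) and Kim, Kwon, and Choi (2012). These results give sufficient conditions for consistency in probability.

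A stronger requirement is that, with probability one, the selected model is correct from some sample size onward. Hannan and Quinn (1979) showed that $2\log\log n$ is the critical coefficient for this *strong consistency* in autoregressive order selection. See Suzuki (2010) for linear regression and Yang, Song, and Zhang (2019) for generalized linear models, both in fixed dimension. Gassiat and van Handel (2013) studied minimal penalties for nested models, and Bai, Fujikoshi, and Hu (2018) studied strong consistency in high-dimensional multivariate regression. All of these papers compare unpenalized fits. We know of no published threshold for a regularization path with $d_n\gg n$.

In this paper, we find that threshold. Under the conditions of Section 2, and when $\log d_n/\log\log n\to\infty$, it is $2\log\log n+2\log\log d_n$ for SCAD. Thus the conclusion of Zhang, Li, and Tsai (2010) becomes an almost sure one, extends to exponentially many predictors, and has a converse with the same constant. When $d_n$ grows at least polynomially, the coefficient needed is of order $\log\log d_n$, in place of the power of $\log d_n$ in Fan and Tang (2013). Unlike those authors, we keep the true model fixed, bound the spectrum of the whole information matrix, and limit the concavity of the penalty. We show that the last restriction cannot simply be dropped.

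Several ideas are borrowed. That shrinkage offsets the search over variables is known for the lasso (Zou, Hastie, and Tibshirani 2007; Lockhart et al. 2014). The time scale on which the maximum of many Brownian motions renews itself goes back to Brown and Resnick (1977). Our Gaussian comparison uses stable derivative bounds in the manner of Chernozhukov, Chetverikov, and Kato (2013); see Kuchibhotla, Mukherjee, and Banerjee (2021) for related relative-error results. Comparing the concavity of the penalty with the curvature of the likelihood follows Zhang (2010) and Loh and Wainwright (2015).

Section 2 gives the conditions and defines the selector. Section 3 states the results, Section 4 gives examples, and Section 5 lists the cases left open. The proofs are in the Appendices.

## 2. PENALIZED LIKELIHOOD AND ITS SOLUTION PATH

### 2.1 Model and Penalty Conditions

Let $(\mathbf x_i,y_i)$, $i\ge1$, be independent copies of $(\mathbf x,y)$, where $\mathbf x=(x_1,x_2,\ldots)$. Given $\mathbf x$, the response has density $\exp\{y\theta-b(\theta)\}$ with respect to a fixed measure, where $\theta=\mathbf x^T\boldsymbol\beta_0$. A known dispersion parameter can be absorbed into $y$ and $b$. The true model $\alpha_0=\{j:\beta_{0j}\ne0\}$ has finite size $s$, and indices outside it are called *null*. Put

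$$\epsilon=y-b'(\mathbf x^T\boldsymbol\beta_0),\qquad H=E\{b''(\mathbf x^T\boldsymbol\beta_0)\mathbf x\mathbf x^T\}.$$

For null $j,j'$, define

$$\Gamma_{jj'}=H_{jj'}-H_{j\alpha_0}H_{\alpha_0\alpha_0}^{-1}H_{\alpha_0j'},\qquad h_j=\Gamma_{jj}.$$

Thus $h_j$ is the variance of the efficient score for the $j$th coefficient.

At sample size $n$ the first $d_n$ predictors are used. For $\boldsymbol\beta\in\mathbb R^{d_n}$, let

$$\ell_n(\boldsymbol\beta)=\sum_{i=1}^n\{y_i\mathbf x_i^T\boldsymbol\beta-b(\mathbf x_i^T\boldsymbol\beta)\},\qquad Q_\lambda(\boldsymbol\beta)=\ell_n(\boldsymbol\beta)-n\sum_{j=1}^{d_n}p_\lambda(|\beta_j|),$$

with $p_0\equiv0$. Only models with at most $K_n$ variables are compared. We use the following conditions.

**(C1)** The function $b$ is smooth on $\mathbb R$. For some constant $C$, we have $|b'''|\le Cb''$, $b''(\mathbf x^T\boldsymbol\beta_0)\le C$ almost surely, and $Ee^{x_j^2/C}\le2$ and $Ee^{|x_j\epsilon|/C}\le2$ for all $j$.

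**(C2)** The eigenvalues of every finite principal submatrix of $H$ lie in $[\phi_-,\phi_+]\subset(0,\infty)$.

**(C3)** The sequence $d_n\ge3$ is nondecreasing, $\alpha_0\subsetneq\{1,\ldots,d_n\}$, and $K_n>s$. With $L_n=\log(nd_n)$, there is $\varepsilon_0>0$ such that $L_n^3+K_n^2L_n^2=O(n^{1-\varepsilon_0})$.

**(C4)** For $\lambda>0$, $p_\lambda(0)=0$ and $p_\lambda'(t)=\lambda q(t/\lambda)$. The function $q$ is nonincreasing and $\mu$-Lipschitz, vanishes on $[a,\infty)$ for some $a$, and satisfies $q(t)=1-\nu t+o(t)$ as $t\downarrow0$.

**(C5)** We have $\mu<\phi_-$, and $h_j/(h_j-\nu)$ has a limit $\omega$ as $j\to\infty$.

Condition (C1) holds for normal and logistic regression with uniformly sub-Gaussian predictors, and for Poisson regression with uniformly bounded predictors. SCAD satisfies (C4) with $\mu=1/(a-1)$ and $\nu=0$. For SCAD the second part of (C5) is therefore automatic, with $\omega=1$. MCP has $\mu=\nu=1/a$, so $\omega=ah/(ah-1)$ if $h_j\to h$.

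### 2.2 Generalized Information Criterion

*Definition 1 (Solution path).* A vector $\boldsymbol\beta$ is stationary for $\lambda\ge0$ if

$$n^{-1}\partial_j\ell_n(\boldsymbol\beta)=p_\lambda'(|\beta_j|)\operatorname{sgn}\beta_j\ \text{ when }\beta_j\ne0,\qquad |n^{-1}\partial_j\ell_n(\boldsymbol\beta)|\le\lambda\ \text{ when }\beta_j=0 .$$

The path $\mathcal P_n$ consists of all vectors that are stationary for some $\lambda\ge0$ and have at most $K_n$ nonzero coordinates.

Every local maximizer of $Q_\lambda$ is stationary for $\lambda$. Write $D(\boldsymbol\beta)=-2\ell_n(\boldsymbol\beta)+\text{constant}$ for the deviance, and $\|\boldsymbol\beta\|_0$ for the number of nonzero coordinates. The criterion of Zhang, Li, and Tsai (2010) is

$$\mathrm{GIC}_{\kappa_n}(\boldsymbol\beta)=\frac1n\{D(\boldsymbol\beta)+\kappa_n\|\boldsymbol\beta\|_0\}.\tag{1}$$

Let $\hat{\boldsymbol\beta}_n$ be any minimizer of (1) over $\mathcal P_n$, and let $\hat\alpha_n$ be its support. Appendix A.1 shows that, in the settings below, a minimizer almost surely exists for large $n$. The oracle estimator $\hat{\boldsymbol\beta}^o_n$ maximizes $\ell_n$ over vectors supported on $\alpha_0$.

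*Definition 2 (Strong consistency).* The selector is strongly consistent if, with probability one, $\hat\alpha_n=\alpha_0$ for all large $n$.

## 3. STRONG CONSISTENCY

Define

$$r_n=2\log\log n+2\log\log d_n .$$

**Theorem 1.** Assume (C1)–(C5), $\log d_n/\log\log n\to\infty$, and $0\le\kappa_n=o(\sqrt n)$. With probability one, $\hat\alpha_n\supseteq\alpha_0$ for all large $n$, and the following statements hold.

(A) If $\limsup\kappa_n/r_n<\omega$, then $\hat\alpha_n\supsetneq\alpha_0$ for infinitely many $n$.

(B) If $\liminf\kappa_n/r_n>\omega$, then $\hat{\boldsymbol\beta}_n=\hat{\boldsymbol\beta}_n^o$ and $\hat\alpha_n=\alpha_0$ for all large $n$.

(C) Suppose that $\kappa_n/r_n\to\kappa\in(0,\infty)$, that $\omega/\kappa$ is not an integer, and that $K_n\ge s+\lfloor\omega/\kappa\rfloor$. Then the values taken infinitely often by $|\hat\alpha_n\setminus\alpha_0|$ are exactly $0,1,\ldots,\lfloor\omega/\kappa\rfloor$.

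The proof occupies Appendix A.

The form of $r_n$ has an informal explanation. An unpenalized fit of the best null variable lowers the deviance by an amount of order $\log d_n$. On the SCAD path, that variable is still heavily shrunk when the next one enters. Its gain is only the gap between the two largest squared scores, which exceeds $\kappa_n$ with probability about $e^{-\kappa_n/2}$. The largest scores are renewed about $\log d_n$ times while the sample size doubles. This suggests the series $\sum_n n^{-1}(\log d_n)e^{-\kappa_n/2}$, which changes from divergent to convergent near $\kappa_n=r_n$.

Condition (C3) gives $\limsup r_n/\log n<2/3$. Substitution in Theorem 1 therefore yields the following.

**Corollary 1.** Assume the conditions of Theorem 1.

(i) If $\log d_n\asymp\log n$, the threshold for strong consistency is $4\omega\log\log n$.

(ii) If $\log d_n\asymp n^\vartheta$ with $0<\vartheta<1/3$, the threshold is $2\omega\vartheta\log n$.

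(iii) The Bayesian information criterion (BIC), with $\kappa_n=\log n$, is strongly consistent whenever $\omega\le3/2$, and in particular for SCAD.

The next theorem does not use (C5). It covers a fixed number of predictors, and it shows what can happen when the penalty is too concave.

**Theorem 2.** Assume (C1)–(C4) and $0\le\kappa_n=o(\sqrt n)$. The following statements hold with probability one.

(A) If $\liminf\kappa_n/(2\log\log n+2\log d_n)>1$, then $\hat{\boldsymbol\beta}_n=\hat{\boldsymbol\beta}_n^o$ for all large $n$.

(B) If $\log d_n=o(\log\log n)$ and $\limsup\kappa_n/(2\log\log n)<1$, then $\hat\alpha_n\supsetneq\alpha_0$ for infinitely many $n$.

(C) If $H=hI$ with $ah<1$, $\log d_n/\log\log n\to\infty$, and $\limsup\kappa_n/(2\log d_n)<1$, then $\hat\alpha_n\supsetneq\alpha_0$ for all large $n$.

Appendix B contains the proof. In fixed or very slowly growing dimension, parts (A) and (B) recover the classical Hannan–Quinn constant along the path. Parts (A) and (C) show that without (C5) the threshold can be as large as $2\log d_n$.

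*Remark 1.* The proofs of Theorems 1(B) and 2(A) show that the oracle estimator beats every other member of $\mathcal P_n$. These conclusions therefore hold for any algorithm or grid that returns a subset of $\mathcal P_n$ containing $\hat{\boldsymbol\beta}_n^o$. The overfitting statements concern the full path.

## 4. EXAMPLES

*Example 1.* Consider normal linear regression with unit error variance and independent standard normal predictors, so that $H=I$. Let $K_n$ satisfy (C3). For SCAD with $a=3.7$ and $d_n=n^{10}$, the threshold is $4\log\log n$. With $\kappa_n=1.5\log\log n$ and $K_n\ge s+2$, the selector returns zero, one, and two false positives infinitely often, and three or more only finitely often.

*Example 2.* In the same model, MCP with $a=2$ has $\omega=2$. Let $\log d_n\asymp n^\vartheta$. Then BIC is strongly consistent for $0<\vartheta<1/4$, and it almost surely overfits infinitely often for $1/4<\vartheta<1/3$. With SCAD, BIC is strongly consistent in both ranges.

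*Example 3.* In logistic regression with standardized predictors, $\phi_-\le1/4$. For SCAD, (C5) then requires $a>1+1/\phi_-\ge5$. The default $a=3.7$ falls under Theorem 2, but Theorem 1 applies to it only after the predictors are suitably rescaled.

## 5. DISCUSSION

Under (C1)–(C5) and $\log d_n\gg\log\log n$, the dimension enters the threshold for strong consistency only through $\log\log d_n$. Three cases remain open. Our results do not decide the boundary $\kappa_n\sim\omega r_n$. When $\log d_n\asymp\log\log n$, we have only the sufficient condition of Theorem 2(A). Finally, our Gaussian comparison does not reach $\log d_n\ge n^{1/3}$. All results are asymptotic, and iterated logarithms grow too slowly for the threshold itself to serve as a finite-sample recommendation.

## APPENDIX A: PROOF OF THEOREM 1

Lemma 1 reduces the problem to the null scores. Lemmas 2–4 describe the largest of these scores, and Lemmas 5 and 6 convert that description into bounds on the deviance.

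The letters $C,c$ denote positive constants that may change from line to line. "Eventually" means almost surely for all large $n$, and $O$ and $o$ statements about random quantities hold almost surely. The norm $\|\cdot\|$ is the Euclidean or operator norm.

### A.1 Reduction to the Scores

Let $J_n=\{1,\ldots,d_n\}\setminus\alpha_0$. For null $j$, put

$$W_{ij}=(x_{ij}-H_{j\alpha_0}H_{\alpha_0\alpha_0}^{-1}\mathbf x_{i\alpha_0})\epsilon_i,\qquad S_n=\sum_{i\le n}W_i,\qquad Z_n=S_n/\sqrt n .$$

The $W_i$ are iid and centered, have covariance $\Gamma$, and have uniformly subexponential coordinates. As a Schur complement, $\Gamma$ inherits the eigenvalue bounds in (C2). In particular,

$$\phi_-\le h_j\le\phi_+,\qquad\sum_{j'}\Gamma_{jj'}^2\le\phi_+^2.\tag{A.1}$$

Define $\hat H(\boldsymbol\beta)=-\nabla^2\ell_n(\boldsymbol\beta)/n$, $z=n^{-1/2}\nabla\ell_n(\hat{\boldsymbol\beta}_n^o)$, and

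$$\mathcal B_n=\{\boldsymbol\beta\in\mathbb R^{d_n}:\|\boldsymbol\beta\|_0\le2K_n,\ \|\boldsymbol\beta-\boldsymbol\beta_0\|\le n^{-1/4}\}.$$

For large $n$, the coordinates in $\alpha_0$ are bounded away from zero on $\mathcal B_n$.

**Lemma 1.** Under (C1)–(C4), the following hold eventually.

(a) $\|\hat H(\boldsymbol\beta)_{\alpha\alpha}-H_{\alpha\alpha}\|=o(1)$, uniformly over $\boldsymbol\beta\in\mathcal B_n$ and $\alpha\subseteq\{1,\ldots,d_n\}$ with $|\alpha|\le K_n\log n$.

(b) $\ell_n(\boldsymbol\beta)\le\ell_n(\boldsymbol\beta_0)-c\sqrt n$ whenever $\|\boldsymbol\beta\|_0\le K_n$ and $\boldsymbol\beta\notin\mathcal B_n$.

(c) The oracle estimator exists, is unique, and satisfies $\|\hat{\boldsymbol\beta}_n^o-\boldsymbol\beta_0\|=O(\sqrt{\log n/n})$. Also, $\max_{j\in J_n}|z_j-Z_{nj}|=o(L_n^{-1/2})$.

(d) $\hat{\boldsymbol\beta}_n^o\in\mathcal P_n$. If $\boldsymbol\beta\in\mathcal B_n$ is stationary for $\lambda$ and has a nonzero null coordinate, then $\lambda\le Cn^{-1/4}$, so that $p_\lambda'(|\beta_j|)=0$ for $j\in\alpha_0$.

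*Proof.* The tail bounds in (C1), Bernstein's inequality, and the Borel–Cantelli lemma give

$$\max_{i\le n,\,j\le d_n}|x_{ij}|=O(\sqrt{L_n}),\qquad\max_{j,j'\le d_n}|\hat H(\boldsymbol\beta_0)_{jj'}-H_{jj'}|=O(\sqrt{L_n/n}).$$

For $\xi=n^{-1/2}\nabla\ell_n(\boldsymbol\beta_0)$, they give $\|\xi\|_\infty=O(\sqrt{L_n})$ and $\|\xi_{\alpha_0}\|=O(\sqrt{\log n})$.

Let $\zeta=\max_{i\le n}|\mathbf x_i^T(\boldsymbol\beta-\boldsymbol\beta_0)|$. Since $|b'''|\le Cb''$, we have $e^{-C\zeta}\hat H(\boldsymbol\beta_0)\preceq\hat H(\boldsymbol\beta)\preceq e^{C\zeta}\hat H(\boldsymbol\beta_0)$. Therefore

$$\|\hat H(\boldsymbol\beta)_{\alpha\alpha}-H_{\alpha\alpha}\|=O(|\alpha|\sqrt{L_n/n}+\zeta)\tag{A.2}$$

whenever the quantity on the right is bounded. On $\mathcal B_n$ we have $\zeta=O(\sqrt{K_nL_n}\,n^{-1/4})=o(1)$, which proves (a).

For (b), take the point at distance $n^{-1/4}$ from $\boldsymbol\beta_0$ on the segment to $\boldsymbol\beta$. By (a), its log-likelihood minus $\ell_n(\boldsymbol\beta_0)$ is at most

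$$O(n^{1/4}\sqrt{K_nL_n})-\phi_-\sqrt n/4\le-c\sqrt n .$$

Concavity carries this bound to $\boldsymbol\beta$.

Existence, uniqueness, and the rate in (c) follow from (a), (b), and the bound on $\xi_{\alpha_0}$. On the segment from $\boldsymbol\beta_0$ to $\hat{\boldsymbol\beta}_n^o$, we have $\zeta=O(\sqrt{L_n\log n/n})$. Applying (A.2) with $\alpha=\alpha_0\cup\{j\}$ gives, uniformly in $j\le d_n$,

$$z_j=\xi_j-H_{j\alpha_0}\sqrt n(\hat{\boldsymbol\beta}_n^o-\boldsymbol\beta_0)_{\alpha_0}+O(\sqrt{L_n/n}\,\log n).$$

Solve the equations $z_{\alpha_0}=0$ and substitute the solution. The remainder is $o(L_n^{-1/2})$ by (C3), which proves (c).

The oracle estimator is stationary for $\lambda=\|z\|_\infty/\sqrt n$, because this value tends to zero. Finally, a nonzero null coordinate of a stationary $\boldsymbol\beta\in\mathcal B_n$ satisfies

$$\lambda-\mu|\beta_j|\le|\partial_j\ell_n(\boldsymbol\beta)|/n\le|\xi_j|/\sqrt n+C\|\boldsymbol\beta-\boldsymbol\beta_0\|\le Cn^{-1/4}.$$

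This proves (d). ∎

For $\boldsymbol\beta\in\mathcal B_n$, let $A$ be the set of its nonzero null coordinates, and put

$$v=\sqrt n(\boldsymbol\beta-\hat{\boldsymbol\beta}_n^o),\qquad\tau=\sqrt n\lambda,\qquad\Delta(\boldsymbol\beta)=D(\hat{\boldsymbol\beta}_n^o)-D(\boldsymbol\beta).$$

Since $s\kappa_n=o(\sqrt n)$, Lemma 1 shows that minimizing GIC is eventually the same as maximizing

$$\Delta(\boldsymbol\beta)-\kappa_n|A|\quad\text{over }\mathcal P_n\cap\mathcal B_n.\tag{A.3}$$

In particular, $\hat\alpha_n\supseteq\alpha_0$ eventually.

The objective in (A.3) is zero at the oracle estimator and negative at every other point with $A=\emptyset$. By Lemma 1(d), we may therefore restrict attention to $\lambda\le Cn^{-1/4}$. The remaining set is compact and the objective is upper semicontinuous, so the maximum is attained.

Taylor's formula gives

$$n^{-1/2}\nabla\ell_n(\boldsymbol\beta)=z-\bar Hv,\qquad\Delta(\boldsymbol\beta)=2z^Tv-v^T\tilde Hv.\tag{A.4}$$

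Here $\bar H$ and $\tilde H$ are averages of $\hat H$ along a segment in $\mathcal B_n$, so Lemma 1(a) applies to both. When the penalty is flat on $\alpha_0$, stationarity means that

$$(\bar Hv)_{\alpha_0}=0,\qquad z_j-(\bar Hv)_j=\tau q(|v_j|/\tau)\operatorname{sgn}v_j\quad(j\in A),\tag{A.5}$$

$$|z_j-(\bar Hv)_j|\le\tau\quad(j\in J_n).\tag{A.6}$$

The expression $\tau q(|v_j|/\tau)$ is read as zero when $\tau=0$.

We record two consequences. First, eliminating $v_{\alpha_0}$ from $(\bar Hv)_{\alpha_0}=0$ gives

$$(\bar Hv)_j=\Gamma_{jA}v_A+o(\|v\|)\quad\text{uniformly in }j\in J_n.\tag{A.7}$$

Second, multiply (A.5) by $v$ and use $q(t)\ge1-\mu t$. This gives $v^T\bar Hv\le\sum_{j\in A}(|z_j|-\tau)|v_j|+\mu\|v\|^2$. Hence, when $\mu<\phi_-$, there is a constant $C_0$ such that eventually

$$\|v\|\le C_0\Big\{\sum_{j\in A}(|z_j|-\tau)_+^2\Big\}^{1/2}.\tag{A.8}$$

### A.2 Gaussian Comparison

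Let $G$ be a centered Gaussian sequence with covariance $\Gamma$.

**Lemma 2.** Let $N\to\infty$, $\gamma\ge1$, and $\gamma^3/\sqrt N\to0$. Let $J$ be a set of null indices with $\log|J|=O(\gamma^2)$. Suppose that smooth positive functions $g_j$ satisfy $|g_j^{(i)}|\le(B\gamma)^ig_j$ for $i=1,2,3$, with $B$ fixed. Let $\Psi$ be either

$$\Psi(t)=\Big\{1+\sum_{j\in J}g_j(t_j)\Big\}^\eta\ \text{ with }\eta\in\mathbb R\text{ fixed},\qquad\text{or}\qquad\Psi(t)=\prod_{j\in J}g_j(t_j)\ \text{ with }|J|\text{ bounded}.$$

Then, uniformly over these choices of $J$ and $g_j$, we have $E\Psi(Z_N)/E\Psi(G)\to1$ and

$$P\Big\{\max_{N(1-\gamma^{-2})\le n\le N}\Psi(S_n/\sqrt N)\ge x\Big\}\le CE\Psi(G)/x\qquad(x>0).$$

*Proof.* Differentiate $\Psi$ and replace each derivative of a $g_j$ by its assumed bound. For $i=2,3$, this produces majorants $\Omega_{j_1\cdots j_i}\ge|\partial_{j_1}\cdots\partial_{j_i}\Psi|$ such that

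$$\sum_{j_1,\ldots,j_i}\Omega_{j_1\cdots j_i}\le C\gamma^i\Psi,\qquad\Omega_{j_1\cdots j_i}(t+t')\le e^{C\gamma\|t'\|_\infty}\Omega_{j_1\cdots j_i}(t).$$

The second inequality holds because $\log g_j$ and $\log(1+\sum g_j)$ are $B\gamma$-Lipschitz in the maximum norm.

Let $X$ be $W_1$ or $G$, restricted to $J$. Since $Ee^{c\|X\|_\infty}\le2|J|$, Jensen's inequality gives

$$Ee^{C\gamma\|X\|_\infty/\sqrt N}\le(2|J|)^{C\gamma/(c\sqrt N)}=O(1).$$

The vectors $W_1$ and $G$ are centered and have the same covariance. Taylor's formula and the Cauchy–Schwarz inequality therefore give, for every $t$,

$$|E\Psi(t+X/\sqrt N)-\Psi(t)|\le C\gamma^2N^{-1}\Psi(t),\tag{A.9}$$

$$|E\Psi(t+W_1/\sqrt N)-E\Psi(t+G/\sqrt N)|\le C\gamma^3N^{-3/2}\Psi(t).\tag{A.10}$$

By (A.9), $\Psi(t)\le2E\Psi(t+G/\sqrt N)$ for large $N$. By (A.10), exchanging one Gaussian summand for a $W_i$ then multiplies the expectation by $1+O(\gamma^3N^{-3/2})$. Making $N$ such exchanges proves the first claim.

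By (A.9) again, $(1-C\gamma^2/N)^{N-n}\Psi(S_n/\sqrt N)$ is a submartingale in $n\le N$. Its prefactor is bounded below on the stated range, so Doob's inequality proves the second claim. ∎

For the rest of Appendix A, assume $\log d_n/\log\log n\to\infty$. A *cell* is a nonempty interval of integers of the form

$$\{n:2^l\le n<2^{l+1},\ 2^m\le\log d_n<2^{m+1}\},\qquad l\ge1,\ m\ge0.$$

On this cell, put $U=2^{m/2}$ and $r=2\log(lU^2)$. Then $r=r_n+O(1)$, $r\to\infty$, $r=o(U^2)$, and $U^3=o(\sqrt n)$. For each $\delta>0$,

$$\sum_{\text{cells}}U^2e^{-(1+\delta)r/2}\le\sum_{l,m}l^{-1-\delta}2^{-\delta m}<\infty.\tag{A.11}$$

Since $U^2\le e^{r/2}$, the sum $\sum_{\text{cells}}U^6e^{-2r}$ is also finite.

Define

$$\pi_j(w)=P(|G_j|\ge w),\qquad\Lambda_J(w)=\sum_{j\in J}\pi_j(w),\qquad V_J(w;t)=\#\{j\in J:|t_j|\ge w\}.$$

The standard normal hazard rate at $x\ge0$ lies in $[x,x+1]$. Hence, for $0\le w\le w'=O(U)$,

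$$e^{-C_1U(w'-w)}\le\frac{\pi_j(w')}{\pi_j(w)}\le e^{-(w'^2-w^2)/(2h_j)}.\tag{A.12}$$

Let $\rho_J$ be the largest eigenvalue of the correlation matrix of $G_J$, so that $1\le\rho_J\le\phi_+/\phi_-$. We use the following form of the Brascamp–Lieb inequality (Chen, Dafnis, and Paouris 2015, Theorem 1(i)): for nonnegative measurable $f_j$,

$$E\prod_{j\in J}f_j(G_j)\le\prod_{j\in J}\{Ef_j(G_j)^{\rho_J}\}^{1/\rho_J}.\tag{A.13}$$

**Lemma 3.** Let $N$ belong to a cell, and put $T_n=S_n/\sqrt N$ for $n\in I_N=[N(1-U^{-2}),N]$. For all but finitely many cells, the following hold uniformly over sets $J$ of null indices and over nonnegative levels of order $O(U)$.

(a) If $|J|$ is bounded, then

$$P\{\text{for some }n\in I_N,\ |T_{nj}|\ge w_j\text{ for all }j\in J\}\le C\prod_{j\in J}\pi_j(w_j)^{1/\rho_J}.$$

(b) If $\log|J|\le2U^2$ and $\delta>0$ is fixed, then

$$P\Big\{\max_{n\in I_N}\Big|\log\frac{1+V_J(w;T_n)}{1+\Lambda_J(w)}\Big|>\delta r\Big\}\le e^{-2r}.$$

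*Proof.* Let $\sigma(t)=1/(1+e^{-t})$. For a large fixed $B$, define

$$g_w(t)=\sigma\{BU(t-w)\}+\sigma\{BU(-t-w)\}.$$

Then $\frac12 1(|t|\ge w)\le g_w(t)\le1$, and $g_w$ satisfies the derivative bounds of Lemma 2 with $\gamma=U$.

If $\chi$ is an independent standard logistic variable, then $Eg_w(G_j)=2P\{G_j>w+\chi/(BU)\}$. Log-concavity of the normal tail and the hazard bound show that this is at most $\pi_j(w)Ee^{|\chi|/2}$ for large $B$. Thus $Eg_w(G_j)\asymp\pi_j(w)$. Part (a) now follows from Lemma 2 with $\Psi=\prod g_{w_j}$, from (A.13), and from $g_w^{\rho_J}\le g_w$.

For (b), let $X=\sum_{j\in J}g_w(G_j)$. On $[0,1]$ we have $e^t\le1+2t$ and $e^{-t}\le1-t/2$. Hence (A.13) gives

$$Ee^{X/\rho_J}\le e^{2EX/\rho_J},\qquad Ee^{-X/\rho_J}\le e^{-EX/(2\rho_J)}.$$

It follows that $P(X>2EX+t)\le e^{-t/\rho_J}$ and $P(X<EX/4)\le e^{-EX/(4\rho_J)}$. Consequently,

$$E(1+X)^\eta\le C_\eta\{1+\Lambda_J(w)\}^\eta\quad\text{for every real }\eta .$$

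Put $F_w=1+\sum_{j\in J}g_w(T_{nj})$ and $w'=w+\delta r/U$. Apply Lemma 2 with a large positive $\eta$ and with a large negative $\eta$. Outside an event of probability $e^{-2r}$, we obtain for all $n\in I_N$

$$F_w\le e^{\delta r}\{1+\Lambda_J(w)\},\qquad F_{w'}\ge e^{-\delta r}\{1+\Lambda_J(w')\}\ge e^{-(C_1+1)\delta r}\{1+\Lambda_J(w)\}.$$

For $t\le0$ we have $e^t/2\le\sigma(t)\le e^t$. Thus $g_{w'}(t)\le1(|t|\ge w)+2e^{-B\delta r}g_w(t)$, and

$$F_{w'}-2e^{-B\delta r}F_w\le1+V_J(w;T_n)\le2F_w .$$

Taking $B\ge C_1+3$ proves (b) with $(C_1+2)\delta$ in place of $\delta$. This suffices because $\delta$ is arbitrary. ∎

### A.3 The Largest Null Scores

Define $u_n$ by $\Lambda_{J_n}(u_n)=1$. This sequence is nondecreasing, and (A.1) gives $u_n\asymp U$. For $j\in J_n$, define the *excess*

$$e_j=(z_j^2-u_n^2)_+/h_j .$$

**Lemma 4.** Under (C1)–(C4), the following hold almost surely.

(a) $\log\{1+V_{J_n}(w;z)\}=\log\{1+\Lambda_{J_n}(w)\}+o(r)$, uniformly in $w\ge0$.

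(b) For each fixed $M$ and all large $n$, any two distinct $j,j'\in J_n$ with $|z_j|,|z_{j'}|\ge u_n-Mr/U$ satisfy $|\Gamma_{jj'}|\le U^{-2}$.

(c) For each fixed $k$, the sum of the $k$ largest excesses is at most $\{1+o(1)\}r$.

(d) For each fixed $k\ge1$ and $0<t<1/k$, there are infinitely many $n$ at which at least $k$ excesses are at least $tr$.

(e) For each $\delta>0$, there are infinitely many $n$ at which all excesses are at most $\delta r$.

*Proof.* Split each cell into $O(U^2)$ intervals, called blocks, on which $n$ varies by at most $2^l/U^2$ and $u_n$ varies by at most $1/U$. This is possible because $u_n$ is monotone and of order $U$. Let $N$ be the last point of the block containing $n$. We first prove (a)–(c) with $T_n=S_n/\sqrt N$ in place of $z$.

*Part (a).* Fix a block and a multiple $w$ of $1/U$ in $[0,u_N+1]$. Group the initial segments $J$ of $J_N$ by the value of $\lfloor\log_2\{1+\Lambda_J(w)\}\rfloor$. Apply Lemma 3(b) to the smallest and largest segment in each of the $O(U^2)$ groups. This involves $O(U^6)$ events per cell, so the Borel–Cantelli lemma applies.

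Monotonicity in $J$ extends the bounds to $J_n$. Monotonicity in $w$ and (A.12) extend them to all $w\le u_n$. For $w>u_n$, both logarithms in (a) lie between zero and their values at $u_n$, which are $o(r)$.

*Part (b).* Call $j\ne j'$ neighbors if $|\Gamma_{jj'}|>U^{-2}$. By (A.1), each index has at most $CU^4$ neighbors. For any pair, $\rho_{\{j,j'\}}\le2-\phi_-/\phi_+<2$.

Let $w=u_N-(M+1)r/U$. Then $\pi_j(w)\le e^{-cU^2}$ and $\Lambda_{J_N}(w)\le e^{Cr}$. By Lemma 3(a), the probability that $j$ and $j'$ reach the level $w$ simultaneously in the block is at most $C\{\pi_j(w)+\pi_{j'}(w)\}e^{-cU^2}$. Summing over neighboring pairs and blocks gives $CU^6e^{Cr-cU^2}$ per cell. This is summable because $r=o(U^2)$.

*Part (c).* Fix $\delta\in(0,1)$. Suppose that $\sum_{j\in J}e_j\ge(1+2\delta)r$ for a set $J$ of at most $k$ indices with positive excesses. By (b), we may assume that $J$ contains no neighbors. Then $\rho_J\le1+C/U^2$.

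Truncating and rounding down the ratios $e_j/r$ gives numbers $t_j\ge0$ with $e_j\ge t_jr$ and $\sum t_j\ge1+\delta$. These numbers range over a finite set that depends only on $k$ and $\delta$. We have

$$|T_{nj}|\ge w_j:=(u_N^2+h_jt_jr)^{1/2}-1/U\qquad(j\in J).$$

Since $\pi_j(w_j)\ge e^{-CU^2}$, (A.12) gives

$$\pi_j(w_j)^{1/\rho_J}\le C\pi_j(w_j)\le C\pi_j(u_N)e^{-t_jr/2}.$$

Apply Lemma 3(a) and sum over $J$ and $(t_j)$, using $\Lambda_{J_N}(u_N)=1$. The probability is at most $Ce^{-(1+\delta)r/2}$ per block, which is summable by (A.11).

Part (c) for $T_n$ implies $\max_{j\in J_n}|T_{nj}|=O(U)$. Since $Z_n=\{1+O(U^{-2})\}T_n$, Lemma 1(c) gives $\max_{j\in J_n}|z_j-T_{nj}|=O(1/U)$. Such a perturbation changes each excess by $O(1)$. By (A.12), it also preserves (a), and it clearly preserves (b). Thus (a)–(c) hold for $z$.

*Part (d).* Choose $t<t'<t''<1/k$. Call $l$ good if the integers in $[2^l,2^{l+1})$ form a single cell. The index $m$ is nondecreasing in $n$, and (C3) gives $m\le l/3+O(1)$. Hence the good $l$ have lower density at least $2/3$, and

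$$\sum_{l\text{ good}}1/l=\infty.\tag{A.14}$$

In a good cell, place target times at the points $2^l+i\lceil C_22^lr/U^2\rceil$, $i\ge1$, that lie in the cell. There are at least $cU^2/r$ of them.

Fix a target $n$, and divide $[\phi_-,\phi_+]$ into $\lceil r\rceil$ equal intervals. By the pigeonhole principle, there are a number $h\in[\phi_-,\phi_+]$ and a deterministic set $J\subseteq J_n$ such that

$$h_j=h+O(1/r)\quad(j\in J),\qquad\Lambda_J(u_n)\ge1/\lceil r\rceil .$$

Put $n_0=n-\lceil nht'r/u_n^2\rceil$ and $\theta=(n-n_0)/n$, so that $\theta\sim ht'r/u_n^2$. For large $C_2$, the windows $(n_0,n]$ are disjoint and each $n_0$ lies in the cell.

Let $w^2=u_n^2-\delta r$ for a small $\delta>0$. By (A.12), $\Lambda_J(w)\ge e^{\delta r/(2\phi_+)}/\lceil r\rceil$. Apply Lemma 3(b) with $N=n_0$, followed by the Borel–Cantelli lemma. For all but finitely many targets, at least $e^{cr}$ indices $j\in J$ then satisfy $|Z_{n_0j}|\ge w$.

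By (A.1), each index has covariance larger than $1/r$ in absolute value with at most $Cr^2$ others. Using only the first $n_0$ observations, we can therefore choose a set $J^*$ of $k$ of these indices with pairwise covariances at most $1/r$ in absolute value.

Let $\varsigma_j=\operatorname{sgn}Z_{n_0j}$, and write $Z_n=\sqrt{1-\theta}\,Z_{n_0}+\sqrt\theta\,Y$. The normalized increment $Y$ is independent of the first $n_0$ observations. Define

$$\mathcal E_n=\{\varsigma_jY_j\ge\sqrt{ht'r}\text{ for all }j\in J^*\},$$

with the convention that $\mathcal E_n$ fails if $J^*$ cannot be chosen. On $\mathcal E_n$, every $j\in J^*$ satisfies

$$|Z_{nj}|\ge\sqrt{1-\theta}\,w+\sqrt{\theta ht'r}=u_n+\frac{(ht'-\delta)r}{2u_n}+o(r/U).$$

Hence $e_j\ge tr$ for $j\in J^*$, provided that $\delta$ is small and $n$ is large.

It remains to show that $\mathcal E_n$ occurs infinitely often. Condition on the first $n_0$ observations. Apply Lemma 2 with sample size $n-n_0\ge cn^{2/3}$, scale $\gamma=\sqrt r=O(\sqrt{\log n})$, and

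$$\Psi(Y)=\prod_{j\in J^*}\sigma\{B\sqrt r(\varsigma_jY_j-\sqrt{ht''r})\}.$$

For large fixed $B$, we have $\Psi(Y)\le1(\mathcal E_n)+e^{-r}$. The covariance matrix of $G_{J^*}$ is $hI+O(1/r)$. Integrating its density over a unit cube at the corner of the orthant $\{\varsigma_jG_j\ge\sqrt{ht''r}\}$ gives $E\Psi(G)\ge e^{-kt''r/2-o(r)}$. Thus the conditional probability of $\mathcal E_n$ is at least $e^{-kt''r/2-o(r)}$.

In a large good cell, these conditional probabilities add up to at least

$$c(U^2/r)e^{-kt''r/2-o(r)}\ge U^2e^{-r/2}=1/l .$$

The windows are disjoint, so (A.14) and Lévy's conditional Borel–Cantelli lemma prove (d).

*Part (e).* Lemma 3(a) with $N=n$ and (A.12) give

$$P\Big\{\max_{j\in J_n}(Z_{nj}^2-u_n^2)/h_j>\delta r/2\Big\}\le Ce^{-\delta r/4}\to0 .$$

Events whose probabilities tend to one occur infinitely often almost surely. Apply this to the complements, and then use Lemma 1(c). ∎

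### A.4 The Deviance Along the Path

In this subsection we assume (C1)–(C5) and work on the probability-one event of Lemmas 1 and 4. Remainders are uniform once the constants in the hypotheses are fixed.

**Lemma 5.** Let $J\subseteq J_n$ have bounded size, with $|z_j|\ge u_n-O(r/U)$ for $j\in J$. Suppose that $A\subseteq J$, $\|v\|=O(r/U)$, and $\tau=u_n+O(r/U)$. Suppose also that (A.5) holds and that (A.6) holds for $j\in J$. Then

$$\Delta(\boldsymbol\beta)=\omega\sum_{j\in J}(z_j^2-\tau^2)_+/h_j+o(r).$$

Moreover, $(\bar Hv)_j=o(r/U)$ for every $j\in J_n\setminus J$ with $|z_j|\ge u_n-O(r/U)$.

*Proof.* By (A.7) and Lemma 4(b), we have $(\bar Hv)_j=h_jv_j+o(r/U)$ whenever $|z_j|\ge u_n-O(r/U)$. This proves the last claim.

Since $\|v\|/\tau\to0$, condition (C4) turns (A.5) into

$$z_j=(h_j-\nu)v_j+\tau\operatorname{sgn}v_j+o(r/U)\qquad(j\in A).$$

Here $h_j-\nu\ge\phi_--\mu>0$, so $v_j$ and $z_j$ have the same sign. For $j\in J\setminus A$, (A.6) gives $|z_j|\le\tau+o(r/U)$. In both cases,

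$$(h_j-\nu)|v_j|=(|z_j|-\tau)_++o(r/U).$$

Lemma 4(c) gives $|z_j|=u_n+O(r/U)$ on $J$. Also, $\|v\|^2=O(r^2/U^2)=o(r)$. Hence (A.4) yields

$$\Delta(\boldsymbol\beta)=2\sum_{j\in J}|z_j||v_j|+o(r)=\sum_{j\in J}\frac{(z_j^2-\tau^2)_+}{h_j-\nu}+o(r).$$

For each fixed $j$, the classical law of the iterated logarithm gives $z_j=O(\sqrt{\log\log n})=o(U)$. Therefore $\min J\to\infty$, and (C5) finishes the proof. ∎

**Lemma 6.** Fix $\delta\in(0,1)$.

(a) Eventually, every $\boldsymbol\beta\in\mathcal P_n\cap\mathcal B_n$ satisfies $\Delta(\boldsymbol\beta)\le\omega\sum_{j\in A}e_j+\delta r|A|$.

(b) Fix $k$ with $s+k\le K_n$. Eventually, the following holds. If $J$ consists of $k$ indices with positive excess, and all other excesses are at most $\delta r$, then some $\boldsymbol\beta\in\mathcal P_n\cap\mathcal B_n$ has $A\subseteq J$ and $\Delta(\boldsymbol\beta)\ge\omega\sum_{j\in J}e_j-Ck\delta r$.

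*Proof of (a).* The case $A=\emptyset$ is immediate, so let $k=|A|\ge1$. By Lemma 1(d), relations (A.5)–(A.8) apply.

*Step 1: Spacings of the scores.* Let $z_{(1)}\ge z_{(2)}\ge\cdots$ be the ordered values of $|z_j|$, $j\in J_n$, with $z_{(i)}=0$ for $i>|J_n|$. Put $\bar z_i=\min(z_{(i)},u_n)$, so that $\Lambda_{J_n}(\bar z_i)=\max\{1,\Lambda_{J_n}(z_{(i)})\}$.

Letting $w\downarrow z_{(i)}$ in Lemma 4(a) gives $\log\Lambda_{J_n}(\bar z_i)\le\log i+o(r)$ for all $i$. Taking $w=z_{(i)}$ gives $\log\Lambda_{J_n}(\bar z_i)\ge\log i-o(r)$ for $i\le|J_n|$. By (A.12), uniformly in $i\le i'$,

$$\bar z_i^2-\bar z_{i'}^2\le2\phi_+\log(i'/i)+o(r),\qquad u_n^2-\bar z_i^2\le2\phi_+\log i+o(r).\tag{A.15}$$

*Step 2: A bound that does not involve $\tau$.* Fix an integer $M\ge\max\{1,(4\phi_+C_0)^2\}$. Put

$$z_*=z_{(Mk)},\qquad R^2=\sum_{i\le k}(z_{(i)}-z_*)^2,\qquad\psi=(z_{(i)}^2-z_*^2)_{i\le k}.$$

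By (A.6), $(|z_j|-\tau)_+\le|(\bar Hv)_j|$. Apply this to the $Mk$ largest scores and use Lemma 1(a). We obtain

$$\sqrt{Mk}\,(z_*-\tau)_+\le2\phi_+\|v\|,$$

an inequality that is trivial when $z_*=0$. Now (A.8) gives

$$\|v\|\le C_0R+C_0\sqrt k\,(z_*-\tau)_+\le C_0R+\|v\|/2,$$

so $\|v\|\le2C_0R$. Since $2z_*R\le\|\psi\|$ and $R^2\le\sqrt k\|\psi\|$, it follows that

$$\Delta(\boldsymbol\beta)\le2\|z_A\|\|v\|\le4C_0(\sqrt k\,z_*+R)R\le6C_0\sqrt k\,\|\psi\|.\tag{A.16}$$

*Step 3: Large $k$.* Let $e_{[i]}$ be the $i$th largest excess. By (A.15),

$$\psi_i\le\phi_+e_{[i]}+2\phi_+\log(Mk/i)+o(r).$$

For every fixed $k_1$, Lemma 4(c) shows that eventually

$$e_{[i]}\le2r/\min(i,k_1)\quad\text{for all }i.\tag{A.17}$$

Since $k_1$ is arbitrary and $\sum_{i\le k}\log^2(Mk/i)\le Ck$, we get $\|\psi\|\le Cr+o(r)\sqrt k$, uniformly in $k$. By (A.16), $\Delta(\boldsymbol\beta)\le Cr\sqrt k+o(r)k$. This is at most $\delta rk$ when $k$ exceeds a constant $k_0=k_0(\delta)$.

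*Step 4: Bounded $k$.* Let $k\le k_0$. By (A.15), both $z_*$ and $z_{(k+1)}$ are at least $u_n-o(r/U)$. Therefore

$$\|v\|\le C_0\|\psi\|/z_*=O(r/U).$$

From (A.6), $\tau\ge z_{(1)}-C\|v\|$. From (A.5), $|z_j|\ge\tau-C\|v\|$ for $j\in A$. Since $z_{(1)}=u_n+O(r/U)$, the hypotheses of Lemma 5 hold with $J=A$.

One of the $k+1$ largest scores has its index outside $A$. For this index, (A.6) and the last claim of Lemma 5 give $\tau\ge u_n-o(r/U)$. The expansion in Lemma 5 now gives $\Delta(\boldsymbol\beta)\le\omega\sum_{j\in A}e_j+o(r)$, which proves (a).

*Proof of (b).* Choose $\lambda$ so that $\tau^2=u_n^2+2\phi_+\delta r$. Maximize $Q_\lambda$ over the members of $\mathcal B_n$ supported on $\alpha_0\cup J$.

Since $\lambda\to0$, the penalty on $\alpha_0$ is constant on this set. Comparison with the oracle estimator gives $\Delta(\boldsymbol\beta)\ge0$, and then (A.4) gives $\|v\|\le C\|z_J\|=O(U)=o(n^{1/4})$. The maximizer is therefore interior to the restricted ball. It satisfies (A.5), and it satisfies (A.6) for $j\in J$. By (A.8) and Lemma 4(c), $\|v\|=O(r/U)$. Lemma 5 applies and gives the stated lower bound on $\Delta$.

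It remains to verify (A.6) for null $j\notin J$. For these indices, $|z_j|\le\tau-c\delta r/U$, and $|(\bar Hv)_j|\le M'r/U$ for some constant $M'$. If $|z_j|<u_n-M'r/U$, then (A.6) is immediate. Otherwise Lemma 5 gives $(\bar Hv)_j=o(r/U)$, and (A.6) again follows. Thus $\boldsymbol\beta\in\mathcal P_n$. ∎

### A.5 Proof of Theorem 1

We have already shown that $\hat\alpha_n\supseteq\alpha_0$ eventually. It remains to study (A.3), recalling that $r\sim r_n$.

*Part (A).* By Lemma 4(d), infinitely often one excess is at least $(1-\delta)r$. By Lemma 4(c), all the others are then at most $2\delta r$. Lemma 6(b) supplies a point with $|A|\le1$ and $\Delta\ge(\omega-C\delta)r$. For small $\delta$, the objective (A.3) is positive at this point. Every maximizer therefore has $A\ne\emptyset$.

*Part (B).* Lemmas 4(c) and 6(a) give $\Delta(\boldsymbol\beta)\le\{\omega+\delta+o(1)\}r|A|$. For small $\delta$, this is eventually less than $\kappa_n|A|$ whenever $A\ne\emptyset$. The oracle estimator is then the unique maximizer of (A.3).

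*Part (C).* Lemma 4(c) and (A.17) give $\sum_{j\in A}e_j\le r+o(r)|A|$, uniformly in $A$. At the selected point, Lemma 6(a) therefore gives

$$\kappa_n|A|\le\Delta\le\omega r+o(r)|A|.$$

Hence $|A|\le\lfloor\omega/\kappa\rfloor$ eventually. By Lemmas 4(e) and 6(a), the value $0$ occurs infinitely often.

Now fix an integer $k$ with $1\le k<\omega/\kappa$. By Lemma 4(d), infinitely often there are $k$ excesses of size at least $(1-\delta)r/k$. By Lemma 4(c), each of them is then at most $(1/k+2\delta)r$, and every other excess is at most $2\delta r$. Put

$$f(k')=\omega\min(k',k)/k-\kappa k'.$$

At these sample sizes, Lemma 6(b) shows that the maximum of (A.3) is at least $\{f(k)-C\delta\}r$, where $C$ may depend on $k$. Lemma 6(a) shows that a point with $|A|=k'$ has objective at most $\{f(k')+C\delta k'\}r$. Finally,

$$f(k)-f(k')\ge\min(\kappa,\ \omega/k-\kappa)\,|k'-k|.$$

For small $\delta$, every maximizer must therefore have $k'=k$. ∎

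## APPENDIX B: PROOF OF THEOREM 2

Appendix A.1, apart from (A.8), uses only (C1)–(C4). We need one more lemma.

**Lemma 7.** Almost surely, uniformly over $A\subseteq J_n$ with $1\le|A|\le K_n$,

$$Z_{nA}^T\Gamma_{AA}^{-1}Z_{nA}\le\{1+o(1)\}(2\log\log n+2|A|\log d_n).$$

*Proof.* Fix $\delta\in(0,1)$, and let $N_i=\lceil(1+\delta)^i\rceil$. Consider a set $A$ that is admissible for some $n\in(N_{i-1},N_i]$, and put

$$t_A=(1+\delta)\Big(\log i+\sum_{j\in A}\log j\Big),\qquad\theta=\sqrt{2t_A/N_i}.$$

Choose a $\delta$-net of the unit sphere for the norm $(w^T\Gamma_{AA}w)^{1/2}$, with at most $(3/\delta)^{|A|}$ points. For $w$ in the net, $Y=w^TW_{1A}$ is centered, has variance one, and has subexponential norm $O(\sqrt{|A|})$.

By (C3), $\theta\sqrt{|A|}\log^2n\to0$ uniformly. Splitting the expectation at $|Y|=\sqrt{|A|}\log^2n$ therefore gives $E(Y^2e^{\theta|Y|})=1+o(1)$. Hence $Ee^{\theta Y}\le e^{(1+\delta)\theta^2/2}$ for large $i$. Doob's inequality yields

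$$P\Big\{\max_{n\le N_i}w^TS_{nA}\ge(1+\delta)\sqrt{2N_it_A}\Big\}\le e^{-t_A}.$$

The sum of these bounds over $i$, $A$, and $w$ is at most

$$\sum_ii^{-1-\delta}\prod_{j\ge1}\{1+(3/\delta)j^{-1-\delta}\}<\infty .$$

Passing from the net to the sphere costs a factor $(1-\delta)^{-1}$. Apply the Borel–Cantelli lemma, use $\log i=\log\log n+O(1)$, and let $\delta\downarrow0$. ∎

### Proof of Theorem 2

*Part (A).* Let $\alpha=\alpha_0\cup A$. We have $z_{\alpha_0}=0$ and $(H_{\alpha\alpha}^{-1})_{AA}=\Gamma_{AA}^{-1}$. Thus (A.4) and Lemma 1(a) give $\Delta(\boldsymbol\beta)\le\{1+o(1)\}z_A^T\Gamma_{AA}^{-1}z_A$. By Lemmas 1(c) and 7,

$$\Delta(\boldsymbol\beta)\le\{1+o(1)\}|A|(2\log\log n+2\log d_n)<\kappa_n|A|$$

eventually, for all nonempty $A$. This proves (A).

For the other two parts, let $\boldsymbol\beta$ maximize $\ell_n$ over vectors supported on $\alpha_0\cup\{j\}$, where $j\in J_n$. By Lemma 1(b), this maximizer exists and lies in $\mathcal B_n$. Since $\Delta(\boldsymbol\beta)\ge0$, we have $\|v\|\le C|z_j|$. Its score equations, (A.4), and (A.7) give

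$$v_j\sim z_j/h_j,\qquad\Delta(\boldsymbol\beta)\sim z_j^2/h_j,\qquad z_{j'}-(\bar Hv)_{j'}=z_{j'}-\Gamma_{j'j}z_j/h_j+o(|z_j|),\tag{B.1}$$

uniformly over null $j'\ne j$. Take $\tau=|v_j|/a$. The penalty derivative then vanishes at every nonzero coordinate of $\boldsymbol\beta$. Thus $\boldsymbol\beta\in\mathcal P_n$ as soon as the remaining scores in (B.1) are at most $\tau$ in absolute value.

*Part (B).* Fix a null index $j$ that lies in $J_n$ for all large $n$. By the law of the iterated logarithm, $Z_{nj}^2/h_j\sim2\log\log n$ along a random subsequence. For $A=\{j,j'\}$,

$$Z_{nA}^T\Gamma_{AA}^{-1}Z_{nA}=\frac{Z_{nj}^2}{h_j}+\frac{(Z_{nj'}-\Gamma_{j'j}Z_{nj}/h_j)^2}{h_{j'}-\Gamma_{jj'}^2/h_j}.$$

Since $\log d_n=o(\log\log n)$, Lemma 7 makes the second term $o(\log\log n)$ along the subsequence, uniformly in $j'$. The remaining scores in (B.1) are therefore $o(\tau)$, and $\boldsymbol\beta\in\mathcal P_n$. As $\Delta(\boldsymbol\beta)\sim2\log\log n$, the objective (A.3) is positive at all large terms of the subsequence.

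*Part (C).* Let $j$ maximize $|z_j|$. Lemma 4 does not use (C5), and its parts (a) and (c) give $z_j^2\sim u_n^2\sim2h\log d_n$. Since $\Gamma=hI$, the remaining scores in (B.1) are at most $\{1+o(1)\}|z_j|$. On the other hand, $\tau\sim|z_j|/(ah)$ with $ah<1$. Hence $\boldsymbol\beta\in\mathcal P_n$ eventually. Because $\Delta(\boldsymbol\beta)\sim2\log d_n$, the objective (A.3) is eventually positive at this point. ∎
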